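# Tight Quasi-Polynomial Lipschitz Bounds for the John Ellipsoid Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for the John ellipsoid repeatedly reweight the $n$ constraints of a polytope in $\mathbb R^d$ by their leverage scores. Li, Liang, Shi, Song and Yu add privacy noise to this iteration. They calibrate the noise to the Lipschitz constant of the scores under a change of one constraint, and take that constant to be polynomial.

We determine the constant at the weights that the iteration actually reaches. Let $2d\le n\le \mathrm{poly}(d)$ and $k\le\mathrm{poly}(d)$, and allow relative error $\eta$ in each update. We prove that the worst-case squared Lipschitz constant at step $k$ is
$$\exp\big(\ln k\cdot\ln(1+d/k+\eta d)\pm O(\ln^{3/2}d)\big).$$
The same formula gives the worst-case collapse of the reweighted Gram matrix and the worst-case approximation ratio of the $k$-th iterate. In particular, the exact iteration can be off by a factor $d^{(1/4+o(1))\ln d}$ after $\sqrt d$ steps, and it is never worse.

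## 1 Introduction

The John ellipsoid of a convex body is its inscribed ellipsoid of largest volume. For a symmetric polytope $\{x:\|Ax\|_\infty\le1\}$, computing it amounts to finding a D-optimal design on the rows $a_i^\top$ of $A\in\mathbb R^{n\times d}$. We assume that $A$ has rank $d$ and no zero row. For weights $w$, put
$$Q(w)=\sum_i w_ia_ia_i^\top,\qquad h_i(w)=a_i^\top Q(w)^{-1}a_i,\qquad f(w,A)_i=w_ih_i(w).$$

**Definition 1.1 (Run).** Let $0\le\eta\le1/2$. An *$\eta$-run* on $A$ is a sequence with
$$w_{0,i}=d/n,\qquad w_{t+1,i}=(1+z_{t,i})\,f(w_t,A)_i,\qquad |z_{t,i}|\le\eta .$$
The run is *exact* if every $z_{t,i}=0$. We write $Q_t=Q(w_t)$.

The exact run is the iteration of [CCLY19]. In [LLS+24], the $z_{t,i}$ are truncated Gaussians in $[-1/2,1/2]$. They can also represent bounded errors from sampling and sketching.

The privacy analysis of [LLS+24] needs the following property at every step. Moving one row by $\epsilon_0$ should move $f(w_t,A)$ by at most $L\epsilon_0$, with $L=\mathrm{poly}(n)$ for well-conditioned $A$. Their Theorem 5.1 obtains such a bound assuming that every weight is $\Omega(1)$. The weights sum to at most $3d/2$, so this assumption fails when $n\gg d$. Arbitrary weights can make $Q(w)$ nearly singular, but the weights of a run are far from arbitrary. This leads to our question:

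> *Starting from a perfectly conditioned polytope, how ill-conditioned can the John ellipsoid iteration make itself?*

### 1.1 Our Contributions

We measure the conditioning of step $k$ in three ways.

**Definition 1.2.** The *collapse*, the *approximation ratio* and the *normalized Lipschitz constant* are
$$\Gamma_k=\max_{u\ne0}\frac{u^\top Q_0u}{u^\top Q_ku},\qquad R_k=\max_ih_i(w_k),\qquad L_k=\sigma_{\min}(A)\sup_{A'}\frac{\|f(w_k,A)-f(w_k,A')\|_2}{\|A-A'\|_F}.$$
The supremum is over matrices $A'$ of rank $d$ that differ from $A$ in exactly one row.

For an exact run, $w_k$ is a $(1+\xi)$-approximate John ellipsoid precisely when $R_k\le1+\xi$.

**Theorem 1.3 (Main results, informal version of Theorem 4.1).** For polynomially bounded $k$ and $n\ge2d$, the worst-case values of $\ln\Gamma_k$, $\ln R_k$ and $2\ln L_k$ all equal $\ln k\cdot\ln(1+d/k+\eta d)$ up to $o(\ln^2d)$.

The result has three components.

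- **A Lipschitz bound for every run.** We remove the lower bound on the weights, at a quasi-polynomial price (Theorem 5.1).
- **A matching construction.** That price is necessary, including the leading constant in the exponent. The polynomial bound used in [LLS+24] fails even for an exact run with $A^\top A=I$ and $n=2d$ (Theorem 6.2).
- **Exact exponents for a fixed step.** For exact runs with $k$ fixed and $n$ unrestricted, the worst collapse is $\Theta_k(d^{1+1/2+\dots+1/k})$ (Theorems 5.1 and 6.1).

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the main results. Sections 5 and 6 present the upper and lower bounds, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

**The multiplicative algorithm.** The exact run goes back to Titterington [Tit76]. It never decreases $\det Q_t$, and it converges [Yu10]. Cohen, Cousins, Lee and Yang [CCLY19] proved by telescoping that the *average* of the first $k$ iterates has ratio at most $(n/d)^{1/k}$. This guarantee has also been quoted for the last iterate, in [WY25, Theorem 2.5], although the algorithms there do average. Our lower bound shows that averaging cannot be omitted.

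Zhao [Zha21, Zha22] and Chu and Li [CL26] analyze the objective gap of multiplicative gradient methods. Li, Yu, Jiang, Gao and Han [LYJ+26] show that uniform averaging can have error $\Theta(1/k)$, and they give other methods with fast, instance-dependent last-iterate rates. The standard objective-gap estimate yields only $\Gamma_k\le ed\,(n/d)^{d/k}$ for exact runs (see Appendix D). We know of no earlier quasi-polynomial upper bound valid at all steps, and of no earlier superpolynomial lower bound.

**Sensitivity and privacy.** Leverage scores are known to be stable when the underlying matrix is well conditioned [HIW15], and Lemma 3.1 contains an estimate of this kind. Mahpud, Omer and Sheffet [MOS26] note that the constant $L$ of [LLS+24] is left unspecified. They work with the standard neighboring relation, and keep their iterates well conditioned by capping the weights and imposing a goodness condition on the input. We make no such assumption.

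**Borrowed tools.** Lemma A.3 is the suffix-averaging argument that Shamir and Zhang [SZ13] used for stochastic gradient descent. Lemma A.2 is a standard determinant inequality, a form of the one behind the geometric Brascamp–Lieb inequality [Bal89]. The pool systems of Appendix C are the EM iteration for mixture proportions, also known as Cover's algorithm [Cov84].

## 3 Preliminary

### 3.1 Notations

We write $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. Along a run, $h_{t,i}=h_i(w_t)$ and $f_{t,i}=f(w_t,A)_i$. Time variables are integers.

### 3.2 Background on the John Ellipsoid

The numbers $f_{t,i}$ are the diagonal entries of an orthogonal projection of rank $d$. They lie in $(0,1]$ and sum to $d$. Hence $0<w_{t,i}\le3/2$ and $\sum_iw_{t,i}\le(1+\eta)d$.

There are optimal weights $w^*\ge0$ with $\sum_iw_i^*=d$ and $h_i(w^*)\le1$, with equality whenever $w_i^*>0$ [Tod16]. Put
$$Q_*=Q(w^*),\qquad \Delta_t=\ln\det Q_*-\ln\det Q_t .$$

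**Lemma 3.1 (Comparison).** Every run satisfies $\Gamma_k/d\le R_k\le (n/d)\Gamma_k$ and $L_k^2\le3(n/d)\Gamma_k$.

*Proof.* We have $\Gamma_k\le\operatorname{tr}(Q_k^{-1}Q_0)=\frac dn\sum_ih_{k,i}\le dR_k$. Also $h_{k,i}\le\Gamma_kh_{0,i}\le\Gamma_kn/d$.

Let $Y=\operatorname{diag}(w_k)^{1/2}A$, and define $Y'$ from $A'$ in the same way. Let $\Pi,\Pi'$ project onto their column spaces. Since the ranks agree,
$$\|\Pi-\Pi'\|_F^2=2\|(I-\Pi')\Pi\|_F^2=2\|(I-\Pi')(Y-Y')Y^\dagger\|_F^2\le\frac{3\|A-A'\|_F^2}{\lambda_{\min}(Q_k)}.$$
Take diagonals and use $\lambda_{\min}(Q_k)\ge(d/n)\sigma_{\min}(A)^2/\Gamma_k$. ∎

## 4 Main Results

**Theorem 4.1 (Main results).** Fix $C\ge2$ and let $d$ be sufficiently large. Let $2d\le n\le d^C$, $1\le k\le d^C$ and $0\le\eta\le1/2$. Put
$$\Phi=\ln k\cdot\ln(1+d/k+\eta d).$$

1. Every $\eta$-run on every $A\in\mathbb R^{n\times d}$ satisfies
$$\max\{\ln\Gamma_k,\ \ln R_k,\ 2\ln L_k\}\le\Phi+O(\ln d\,\ln\ln d).$$
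2. There are $A\in\mathbb R^{n\times d}$ with $A^\top A=I$ and an $\eta$-run on $A$ with
$$\min\{\ln\Gamma_k,\ \ln R_k,\ 2\ln L_k\}\ge\Phi-O(\ln^{3/2}d).$$
If $\eta\le1/k$, this run is exact.

The implied constants depend only on $C$.

**Corollary 4.2 (The worst step).** Let $2d\le n\le d^C$. Over all inputs and all steps of the exact run,
$$\sup\Gamma_k=d^{(1/4+o(1))\ln d},\qquad \sup R_k=d^{(1/4+o(1))\ln d},\qquad \sup L_k=d^{(1/8+o(1))\ln d}.$$
These rates are attained at $k=\lfloor\sqrt d\rfloor$.

This step lies within the usual running range. The analysis of [CCLY19] uses order $d\ln(n/d)$ steps to approximate the optimal volume within a constant factor.

## 5 Lipschitz Analysis along a Run

By Lemma 3.1, it suffices to bound the collapse.

**Theorem 5.1 (Harmonic bounds).** For all $n\ge d$ and $k\ge1$, every $\eta$-run satisfies
$$\Gamma_k\le\Big(\frac{1+\eta}{1-\eta}\,d\Big)^{H_k}\qquad\text{and}\qquad\Gamma_k\le(110K)^{H_k+1},$$
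where $K=1+\frac dk\ln\frac nd+3\eta dH_k$.

*Proof sketch.* Fix $u$ and let $q_t=u^\top Q_tu$. If $q_t$ stays far below $q_m$, the rows that supported $q_m$ regain weight. So the geometric mean of $q_{m+1},\dots,q_k$ cannot be much smaller than $q_m$. The permitted factor is $O(d)$, and a finer argument replaces $d$ by roughly the objective gap. Applying this for every $m<k$ produces the harmonic sum. See Appendix B.

## 6 Polytopes with Quasi-Polynomial Collapse

**Theorem 6.1 (Fixed step).** Let $k\ge1$, $d\ge3(k+1)$ and $D=\lfloor(d-1)/(k+1)\rfloor$. For some $n$, there is $A\in\mathbb R^{n\times d}$ whose exact run has $\Gamma_k\ge(D/2)^{H_k}/(4k+6)$.

That construction uses very many rows. The main work is to manage with $2d$.

**Theorem 6.2 (Few rows).** Under the hypotheses of Theorem 4.1, there is a matrix $A_0$ with at most $d/2$ rows that has the following property. Every block-diagonal input $A=A_0\oplus A_1\in\mathbb R^{n\times d}$ has an $\eta$-run in which the $A_0$-block of each $Q_t$ is diagonal, and
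$$\ln\frac{u^\top Q_0u}{u^\top Q_ku}\ge\Phi-O(\ln^{3/2}d)$$
for a coordinate vector $u$ of that block. The run makes no errors on $A_1$, and none at all if $\eta\le1/k$.

*Proof sketch.* Several groups of rows, called carriers, support $u$ with geometrically decreasing strength. Rival rows displace the carriers one by one, at deadlines that crowd geometrically towards $k$. Each displaced carrier is suppressed just enough that it cannot recover before step $k$.

The rivals must first be made exponentially small and then be released. A second cascade does this, driven by a slow timer. The Poincaré–Miranda theorem sets all deadlines at once. See Appendix C.

## 7 Conclusion

The John ellipsoid iteration can become quasi-polynomially ill-conditioned, and we have found the leading term of the exponent as a function of the step and the error level. Our construction has large constants, so it is an asymptotic statement. For $\eta>1/k$ it chooses the errors, as a worst-case sensitivity analysis must allow. The typical behavior under independent random noise remains open. We have examined only the Lipschitz step of [LLS+24], and do not claim that substituting our bound makes that algorithm private.

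# Appendix

**Roadmap.** Appendix A collects tools. Appendix B proves Theorem 5.1, and Appendix C proves Theorems 6.1 and 6.2. Appendix D deduces the main results.

## A Basic Tools

**Fact A.1.** For vectors $\nu\ge0$ and $x>0$,
$$\sum_i\nu_i\ln(\nu_i/x_i)\ge\sum_i\nu_i-\sum_ix_i .$$

**Lemma A.2.** If $w\ge0$, $Q=Q(w)\succ0$ and $X\succ0$, then
$$\sum_if(w,A)_i\ln\frac{a_i^\top Xa_i}{h_i(w)}\ge\ln\det(QX).$$

*Proof.* The unit vectors $b_i=Q^{-1/2}a_i/\sqrt{h_i(w)}$ satisfy $\sum_if(w,A)_ib_ib_i^\top=I$. For $Y=Q^{1/2}XQ^{1/2}$, Jensen's inequality gives $\ln(b_i^\top Yb_i)\ge b_i^\top(\ln Y)b_i$. Sum with weights $f(w,A)_i$. ∎

**Lemma A.3 (Suffix averages).** Let $\bar y_r$ be the mean of the last $r$ terms of $y_0,\dots,y_k$, where $k\ge1$. If $\bar y_r\le y_{k-r}+\alpha_r$ for $1\le r\le k$, then
$$y_k\le\bar y_{k+1}+\sum_{r=1}^k\frac{\alpha_r}{r+1}\qquad\text{and}\qquad y_k\le y_0+\alpha_k+\sum_{r=1}^{k-1}\frac{\alpha_r}{r+1}.$$

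*Proof.* We have $\bar y_r-\bar y_{r+1}=(\bar y_r-y_{k-r})/(r+1)\le\alpha_r/(r+1)$. Sum from $r=1$, noting that $\bar y_1=y_k$ and $\bar y_k\le y_0+\alpha_k$. ∎

**Theorem A.4 (Poincaré–Miranda, see [Kul97]).** Let $F_1,\dots,F_p$ be continuous real functions on a closed box in $\mathbb R^p$. Suppose that each $F_j$ is negative on one of the two faces orthogonal to the $j$-th axis and positive on the other. Then the $F_j$ have a common zero.

## B Proof of the Harmonic Bounds

Since $-\ln(1-\eta)\le2\eta$, telescoping the update gives, for $m\le k$,
$$\sum_{t=m}^k\ln h_{t,i}\le\ln\frac{f_{k,i}}{w_{m,i}}+2\eta(k-m).\tag{1}$$

### B.1 The Objective Gap

For $\eta=0$, the next lemma is the standard estimate, obtained as in [Zha21].

**Lemma B.1.** For every $k\ge0$,
$$-\eta d\le\Delta_k\le\frac{d\ln(n/d)}{k+1}+(3H_{k+1}-1)\eta d .$$

*Proof.* We have $\operatorname{tr}(Q_*^{-1}Q_k)=\sum_iw_{k,i}h_i(w^*)\le(1+\eta)d$. The lower bound follows by applying $\ln x\le x-1$ to the eigenvalues.

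Lemma A.2 with $w=w^*$ and $X=Q_t^{-1}$ gives $\Delta_t\le\sum_iw_i^*\ln h_{t,i}$. By (1),
$$\frac1{k+1}\sum_{t=0}^k\Delta_t\le\frac{d\ln(n/d)}{k+1}+2\eta d .$$
This settles $k=0$. For $m<t$, Lemma A.2 with $w=w_m$ and Fact A.1 give
$$\sum_if_{m,i}\ln h_{t,i}\ge\Delta_t-\Delta_m+\sum_if_{m,i}\ln\frac{f_{m,i}}{w_{m,i}}\ge\Delta_t-\Delta_m-\eta d .$$
By (1), the sum of the left side over $m<t\le k$ is at most $\sum_if_{m,i}\ln(f_{k,i}/f_{m,i})+2\eta d(k-m)$. The first term is nonpositive by Fact A.1. So the mean of $\Delta_{m+1},\dots,\Delta_k$ is at most $\Delta_m+3\eta d$. Apply the first inequality of Lemma A.3. ∎

### B.2 One Direction over One Window

Fix $u\ne0$, and put $q_t=u^\top Q_tu$ and $s_i=\langle a_i,u\rangle^2$.

**Lemma B.2.** Let $m<k$ and $r=k-m$.

- **Part 1.** We have $\sum_{t=m+1}^k\ln(q_m/q_t)\le r\ln\big(\frac{1+\eta}{1-\eta}d\big)$.
- **Part 2.** If $K\ge\max\{1+\Delta_m+\eta d,\ 3\eta d\}$, then $\sum_{t=m+1}^k\ln(q_m/q_t)\le(r+1)\ln(2e^2K)$.

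*Proof.* Scale $u$ so that $q_m=\sum_iw_{m,i}s_i=1$.

**Proof of Part 1.** Cauchy–Schwarz gives $h_{t,i}\ge s_i/q_t$. Therefore
$$q_k\ge\frac{(1-\eta)^r\sum_iw_{m,i}s_i^{r+1}}{q_m\cdots q_{k-1}}\ge\frac{(1-\eta)^r}{((1+\eta)d)^r\,q_m\cdots q_{k-1}},$$
where the first step unrolls the update and the second is Hölder's inequality. Rearranging proves Part 1.

**Proof of Part 2.** Define
$$\nu_i=w_{m,i}(h_{m,i}+Ks_i),\qquad S=\sum_i\nu_i\ln(\nu_i/w_{m,i}).$$
Then $\sum_i\nu_i=d+K$, and Fact A.1 gives $S\ge K-\eta d$.

Let $X_t=Q_t^{-1}-uu^\top/(2q_t)$. This matrix is positive definite, and $\det X_t=\frac12\det Q_t^{-1}$. Since $h_{t,i}=a_i^\top X_ta_i+s_i/(2q_t)$, concavity of the logarithm gives
$$(h_{m,i}+Ks_i)\ln\frac{h_{t,i}}{h_{m,i}+Ks_i}\ge h_{m,i}\ln\frac{a_i^\top X_ta_i}{h_{m,i}}+Ks_i\ln\frac1{2Kq_t}.$$
Multiply by $w_{m,i}$ and sum over $i$. For $m\le t\le k$ we obtain
$$\sum_i\nu_i\ln h_{t,i}-S\ge\Delta_t-\Delta_m-\ln2-K\ln(2Kq_t)\ge-K\ln(2eKq_t),\tag{2}$$
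where the first step is Lemma A.2, and the second uses $\Delta_t\ge-\eta d$ and the choice of $K$.

In the other direction, (1) and Fact A.1 give
$$\sum_{t=m}^k\sum_i\nu_i\ln h_{t,i}\le S+\sum_i\nu_i\ln\frac{f_{k,i}}{\nu_i}+2\eta r(d+K)\le S+2\eta r(d+K).$$
Comparing this with the sum of (2) over $t$ yields
$$-K\sum_{t=m}^k\ln(2eKq_t)\le r(2\eta d+2\eta K-S)\le3\eta dr\le Kr .$$
Since $q_m=1$, Part 2 follows. ∎

### B.3 Proof of Theorem 5.1

Apply the second inequality of Lemma A.3 to $y_t=-\ln q_t$. Part 1 of Lemma B.2 gives the first bound of the theorem.

For the second bound, put
$$K_m=1+\frac{d\ln(n/d)}{m+1}+3\eta dH_k\qquad(m<k).$$
By Lemma B.1, Part 2 of Lemma B.2 applies with $K_m$. We may thus take $\alpha_r=\frac{r+1}r\ln(2e^2K_{k-r})$, which gives
$$\ln\frac{q_0}{q_k}\le\ln(2e^2K_0)+\sum_{r=1}^k\frac{\ln(2e^2K_{k-r})}r .$$
The constant in the theorem is $K=K_{k-1}$. We have $\ln(K_0/K)\le\ln k\le H_k$ and
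$$\ln\frac{K_{k-r}}K\le\ln\frac k{k-r+1}\le\frac{r}{k-r+1}.$$
Hence $\ln(q_0/q_k)\le(H_k+1)\ln(2e^2K)+2H_k\le(H_k+1)\ln(110K)$. ∎

## C Proof of the Lower Bounds

### C.1 Pool Systems

A *pool system* has types $i$, pools $c$ with positive integer budgets $N_c$, and coefficients $B_{ic}\ge0$. Every type and every pool has at least one positive coefficient. Given positive type weights $x_i(t)$, the *load* of pool $c$ is $q_c(t)=\sum_iB_{ic}x_i(t)$. Each pool divides its budget in proportion to the contributions to its load:
$$x_i(t+1)=\sum_cN_c\frac{B_{ic}x_i(t)}{q_c(t)}.\tag{3}$$
For $t\ge1$ the weights sum to $d_0=\sum_cN_c$, and they are unchanged if $x(0)$ is rescaled.

**Lemma C.1 (Realization).** Suppose that the $x_i(0)$ are positive integers with sum $p$. Then there is a matrix $A_0$ with $d_0$ columns and at most $2d_0p$ rows that has the following property. In the exact run on any $A_0\oplus A_1\in\mathbb R^{n\times d}$, the $A_0$-block of $Q_t$ is $\bigoplus_cq_c(t)I_{N_c}$ for $t\ge1$. At $t=0$ it is this matrix times a scalar that is at least $d/n$.

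If the right sides of (3) are multiplied by factors in $[1-\eta,1]$, the same holds for an $\eta$-run.

*Proof.* Let $\mathsf H$ consist of $d_0$ columns of a Sylvester–Hadamard matrix of order between $d_0$ and $2d_0$. For each type $i$, stack $x_i(0)$ copies of $\mathsf H\cdot\bigoplus_c\sqrt{B_{ic}}\,I_{N_c}$.

Suppose that the rows of each type $i$ have equal weights, with total $x_i$. Orthogonality shows that the Gram matrix is $\bigoplus_cq_cI_{N_c}$. Each row of type $i$ then has $h=\sum_cN_cB_{ic}/q_c$. So the weights remain equal within types, and their totals follow (3). Any error is applied equally to all rows of a type. ∎

### C.2 Proof of Theorem 6.1

For $m=0,\dots,k$, take types $x_m,p_m$ and a pool of budget $D$ with load $x_m+\lambda p_m$. Add an output pool of budget $1$ with load
$$q=\sum_m\theta_mx_m,\qquad\theta_m=(D/2)^{H_{k-m}}.$$
Start from $x_m(0)=D$ and $p_m(0)=D\lambda^{-m-1/2}$. We let $\lambda\to\infty$ through perfect squares, so these weights are proportional to integers.

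The odds $o_m=\lambda p_m/x_m$ start at $\lambda^{1/2-m}$. One step multiplies them by $\lambda/(1+\phi(1+o_m)/D)$, where $\phi\in[0,1]$ is the share of $x_m$ in the output pool. While $o_m\le1$, this factor lies in $[\lambda/2,\lambda]$. Hence $x_m(m)\ge D/2$ and $o_m(m)\to\infty$.

We always have $x_m\le D+1$. By induction, $o_m(t)\ge1$ and $p_m(t)\ge D/2$ for all $t>m$. So the load of pool $m$ tends to infinity at every time $t\ge m$. Also $q(t)\ge\theta_tx_t(t)\ge\theta_tD/2$. Thus
$$x_m(t+1)\le(1+o(1))\frac{\theta_m}{\theta_tD/2}\,x_m(t)\qquad(m\le t<k).$$
With $r=k-m$, the identity $\sum_{j=1}^rH_j=(r+1)H_r-r$ gives
$$\theta_mx_m(k)\le(1+o(1))(D+1)(D/2)^{H_r+\sum_{j=1}^r(H_r-H_j-1)}=(1+o(1))(D+1).$$
So $q(k)\le2d$ for large $\lambda$.

Realize the system by Lemma C.1, with $A_1$ an identity matrix of order $d-d_0\le k$. The rows of type $x_0$ form at least a $1/(2k+3)$ fraction of all rows. The output entry of $Q_0$ is therefore at least $\theta_0d/(2k+3)$. Dividing by $q(k)$ proves the theorem. ∎

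### C.3 The Cascade Lemma

**Lemma C.2.** Let $G\ge1$, $0<\rho<1$, $\theta=G^{\rho-1}$ and $M\ge2$. Let $\tau_1<\dots<\tau_M=k$ be integers with $k-\tau_{m+1}\le\rho(k-\tau_m)$. For $\tau_1\le t\le k$, let $x_m(t)\in(0,U]$ and $F(t)=\sum_m\theta^mx_m(t)$. Suppose that, for some $V>0$,

- $x_m(t)\ge V$ for $\tau_1\le t\le\tau_m$;
- $x_m(t+1)\le\frac1{2G}\big(1+V\theta^m/F(t)\big)x_m(t)$ for $\tau_m<t<k$.

Then $F(t)\le MGU\theta^M$ for $\tau_{M-1}<t\le k$.

*Proof.* Let $j(t)$ be the least $j$ with $\tau_j\ge t$, so that $F(t)\ge V\theta^{j(t)}$. Fix $m<M$. For $t>\tau_m$, the growth factor of $x_m$ is at most $\psi(t)=\theta^{m-j(t)}/G$. We have
$$\sum_{t=\tau_m+1}^k(j(t)-m)=\sum_{j\ge m}(k-\tau_j)\le\frac{k-\tau_m}{1-\rho},$$
so $\prod_{t=\tau_m+1}^k\psi(t)\le1$. Since $\psi$ is nondecreasing, every initial partial product is also at most $1$.

For $t>\tau_{M-1}$, this gives $x_m(t)\le U/\psi(t)=GU\theta^{M-m}$. That bound also holds for $m=M$. Multiply by $\theta^m$ and sum. ∎

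### C.4 The Construction for Theorem 6.2

Put
$$\ell=\lceil\sqrt{\ln d}\rceil,\qquad E=2^\ell,\qquad\bar\eta=\max\{\eta,1/k\},\qquad D=\lfloor\bar\eta d/E^{68}\rfloor .$$
Thus $E=d^{o(1)}$, while $E$ eventually exceeds every fixed power of $\ln d$. If $k<E^{27}$ or $D<E$, then $\Phi=O(\ell^3)$, and the $1\times1$ matrix $A_0=(1)$ suffices. We assume from now on that $k\ge E^{27}$ and $D\ge E$.

**Deadlines.** Let $J=25\ell$ and $W=\lfloor k/(5E^{25})\rfloor>E$. Set
$$\tau'_j=k-2^{J-j}W\quad(1\le j<J),\qquad\tau'_J=k,\qquad\tau_0=k-2W+1 .$$
Let $r_1=W$ and $r_{m+1}=\lfloor(1-1/\ell)r_m\rfloor$. Let $M$ be the first index with $r_M=0$, and set $\tau_m=k-r_m$ for $1\le m\le M$.

All deadlines lie in $[0.9k,k]$, and $\tau_1\ge\tau_0+E$. Since $M\le2+\ell\ln k$, we have $J+M\le E/2$. Moreover $r_{m+1}+\ell\ge(1-1/\ell)(r_m+\ell)$, which gives
$$M-1\ge(\ell-1)\ln(W/\ell).\tag{4}$$

**Constants.** Put
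$$\gamma=\frac{40\ln E}k,\qquad\beta=E^{-22},\qquad N_1=2E^{25}D,\qquad N_0=\lceil3E^{41}N_1/\bar\eta\rceil,$$
$$\theta_1=(E/2)^{-1/2},\qquad\theta_2=(D/10)^{-1/\ell}.$$
The choice of $J$ gives $\theta_1^{1-J}\ge d^8$.

**Types and pools.** There are two timer types $g,g'$. There are *carriers* $v_1,\dots,v_J$ and $x_1,\dots,x_M$, and *rivals* $p_1,\dots,p_M$. Each carrier $x$, of either kind, has its own *alarm* type $y_x$. All initial weights are $1$. Write
$$s=\frac1{E^4D}\sum_{j=1}^J\theta_1^{j-J}v_j .$$

| Pool | Budget | Load |
|---|---|---|
| timer | $N_0$ | $g+e^\gamma g'$ |
| alarm pool of carrier $x$ | $N_1$ | $g+\zeta_xy_x$ |
| home of carrier $x$ | $b_x$ | $x+\beta y_x$ |
| main pool $m$, for $1\le m\le M$ | $D$ | $s+x_m+\lambda_mp_m$ |
| output | $1$ | $q=\sum_m\theta_2^mx_m$ |

Here $b_{v_j}=E^2D$, $b_{x_m}=1$ and $\zeta_x=(N_0/N_1)e^{-\gamma\kappa_x}$. We fix $\kappa_{v_J}=0.55k$. The remaining parameters range over the box
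$$\kappa_x\in[0.35k,\ 0.55k],\qquad\lambda_m\in[3D^2,\ \Lambda],\qquad\text{where }\Lambda=4D^2+d\theta_1^{-J}.$$

There are at most $2E$ types, and $d_0\le2N_0\le14d/E^2$. So Lemma C.1 uses at most $56d/E\le d/2$ rows. The total weight is at most $d$ at all times.

### C.5 The Timer and the Alarms

**Lemma C.3 (Timer).** For every point of the box there is a trajectory, with errors only on $g$, such that
$$\tfrac13N_0e^{-\gamma t}\le g(t)\le2N_0e^{-\gamma t}\qquad(1\le t\le k).$$
It depends continuously on the parameters, its error factors lie in $[1-\eta,1]$, and it is exact if $\eta\le1/k$.

*Proof.* Let $o(t)=g(t)/g'(t)$. Let $\phi(t)\in[0,EN_1]$ be the amount that $g$ receives from the alarm pools. An exact step gives
$$g'(t+1)=\frac{N_0}{1+e^{-\gamma}o(t)},\qquad o(t+1)=e^{-\gamma}o(t)+\big(1+e^{-\gamma}o(t)\big)\frac{\phi(t)}{N_0}.$$
The quantity $e^{\gamma t}o(t)$ starts at $1$. While it is at most $2$ and $t<k$, one step increases it by an amount between $0$ and $3E^{41}N_1/N_0\le\bar\eta$.

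If $\eta\le1/k$, it therefore stays in $[1,2]$ up to time $k$. Otherwise we reset it to $1$ after each step, by multiplying $g$ by a factor in $[1/(1+\eta),1]$. In both cases $g'(t)\in[N_0/3,N_0]$, and the claim follows. ∎

We use this trajectory from now on. Fix a carrier $x$, and drop the subscript from $y,b,\kappa,\zeta$.

**Lemma C.4 (Alarm).** The following hold at every point of the box.

- **Part 1.** We have $x(t)\ge b/2$ and $y(t)\le3b$ for $E\le t\le2\kappa-0.1k$.
- **Part 2.** If $\kappa=0.35k$, then $y(\tau)\ge N_1/2$ for every $\tau\in[0.8k,k]$.
- **Part 3.** Suppose that $\beta y(\tau)=b/2$ for some $\tau\in[0.8k,k]$. Then $x(t)\ge b/2$ for $E\le t\le\tau$, and $\beta y(t)\ge\min\{E^{t-\tau}b,\ E^3D\}$ for $\tau<t\le k$.

*Proof.* Put $Z(t)=N_1\zeta/g(t)$ and $\omega(t)=b/x(t)$. For $1\le t\le k$, Lemma C.3 gives
$$\tfrac12e^{\gamma(t-\kappa)}\le Z(t)\le3e^{\gamma(t-\kappa)}.$$
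With right sides evaluated at time $t$, the update gives
$$y(t+1)=\frac{Zy}{1+Zy/N_1}+\frac{b\beta y}{x+\beta y},\qquad\omega(t+1)\le1+\frac{\beta y}b\,\omega.\tag{5}$$

**Proof of Part 1.** For $1\le t\le E$ we have $Z\le1/2$, so $y(t+1)\le y(t)/2+b$. Thus $y(t)\le3b$ for $t_1\le t\le E$, where $t_1=1+\lceil\log_2d\rceil$.

From $\omega(1)\le2$ and $\beta y/b\le d$ we get $\omega(t_1)\le(2d)^{t_1}$. Between times $t_1$ and $E$ we have $\omega(t+1)\le1+\omega(t)/4$. Since $E\gg\ln^2d$, it follows that $\omega(E)\le2$. This proves the claim at time $E$.

Suppose that the claim holds at times $E,\dots,t-1$, where $t\le2\kappa-0.1k$. Then (5) gives $\omega(t)\le2$. For $E\le j<t$, it also gives
$$y(j+1)\le(Z(j)+2\beta)y(j)\le5e^{\gamma(j-\kappa)}y(j),$$
where the last step uses $e^{-\gamma\kappa}\ge\beta$. Since $E\le0.05k$, the mean of $j-\kappa$ over this range is at most $-k/40$. Hence $y(t)\le3b(5/E)^{t-E}\le3b$.

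**Proof of Part 2.** By (5),
$$\frac{N_1}{y(t+1)}\le1+\frac1{Z(t)}\cdot\frac{N_1}{y(t)}.$$
Also $N_1/y(1)\le1+1/\zeta\le2$. For $1\le j<\tau$, the mean of $t$ over $j\le t<\tau$ is at least $0.4k$. So $\prod_{t=j}^{\tau-1}Z(t)\ge(E^2/2)^{\tau-j}\ge2^{\tau-j}$. Unrolling the recursion gives $N_1/y(\tau)\le2$.

**Proof of Part 3.** For $t\ge0.6k$ we have $Z(t)\ge E^2/2\ge4E$. Since $y(t+1)\ge\frac12\min\{Zy,N_1\}$,
$$\beta y(t+1)\ge\min\{2E\beta y(t),\ E^3D\}.$$
This gives the bound after $\tau$.

Because $E^3D\ge Eb$, it also shows that $\beta y(t)<b/2$ for $0.6k\le t<\tau$. Otherwise we would have $\beta y(\tau)\ge Eb$. Part 1 covers the times $E\le t\le0.6k$, and (5) then preserves $\omega\le2$ up to time $\tau$. ∎

### C.6 Meeting All Deadlines

Write $\pi_m=\lambda_mp_m$. Its update is
$$\pi_m(t+1)=\frac{\lambda_mD\,\pi_m(t)}{s(t)+x_m(t)+\pi_m(t)}.\tag{6}$$

**Lemma C.5.** Some point of the box satisfies
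$$\beta y_{v_j}(\tau'_j)=\tfrac12E^2D\quad(1\le j<J),\qquad\beta y_{x_m}(\tau_0)=\tfrac12\quad\text{and}\quad\pi_m(\tau_m)=1\quad(1\le m\le M).$$

*Proof.* Pair each alarm equation with its parameter $\kappa$, and the equation for $\pi_m$ with $\lambda_m$. We check the signs required by Theorem A.4, for arbitrary values of the other parameters.

If $\kappa=0.55k$, Part 1 of Lemma C.4 gives $\beta y\le3\beta b<b/2$ at the deadline. If $\kappa=0.35k$, Part 2 gives $\beta y\ge E^3D>b/2$ there.

Let $\lambda_m=3D^2$. Part 1 of Lemma C.4, applied to $v_J$, gives $s\ge1/(2E^2)$ on $[E,k]$. Applied to $v_1$, it gives $s\ge d^8/(2E^2)$ on $[E,0.6k]$. So the growth factor in (6) is at most $d^4$ on the first interval and at most $d^{-4}$ on the second. As $\pi_m(E)\le d^4$, we obtain
$$\pi_m(\tau_m)\le d^{4(1+E-0.2k)}<1 .$$

Let $\lambda_m=\Lambda$. We always have $s+x_m\le\Lambda$, so $p_m(t)\ge1$ implies $p_m(t+1)\ge D/2\ge1$. Hence $\pi_m(\tau_m)\ge\Lambda>1$. ∎

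### C.7 Proof of Theorem 6.2

Fix the parameters given by Lemma C.5. We apply Lemma C.2 twice.

**The first cascade clears the main pools.** Let $F=\sum_j\theta_1^jv_j$ and $V=E^2D/2$. We have $v_j\le E^2D+MD\le2E^2D$. By Lemma C.4, $v_j\ge V$ on $[E,\tau'_j]$.

After time $\tau'_j$, the home of $v_j$ contributes at most $1/E$ to its growth factor, by Part 3 of that lemma. The main pools contribute at most $MD\theta_1^j/F$. Since $MD\le V/E$, the growth factor is at most $\frac1E(1+V\theta_1^j/F)$.

Lemma C.2, with $G=E/2$ and $\rho=1/2$, gives $F(t)\le JE^3D\theta_1^J$ for $t>\tau'_{J-1}$. Therefore
$$s(t)\le1\qquad(\tau_0\le t\le k).$$

**The second cascade collapses the output.** We have $x_m\le D+2$, so $s+x_m\le2D$ on $[\tau_0,k]$. On this interval, (6) shows that $\pi_m(t)\ge1$ implies $\pi_m(t+1)\ge D^2$. Since $\pi_m(\tau_m)=1$, we conclude that
$$\pi_m\le1\ \text{ on }[\tau_0,\tau_m],\qquad\pi_m\ge D^2\ \text{ on }(\tau_m,k].$$

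Lemma C.4 gives $x_m(\tau_0)\ge1/2$. On $[\tau_0,\tau_m]$ we have $x_m(t+1)\ge Dx_m(t)/(x_m(t)+2)$. Hence $x_m\ge D/5$ on $[\tau_1,\tau_m]$.

After time $\tau_m$, the main pool contributes at most $1/D$ to the growth factor of $x_m$. So does the home, by Part 3 of Lemma C.4 and $\tau_m\ge\tau_0+E$. The growth factor is thus at most
$$\frac2D+\frac{\theta_2^m}q\le\frac5D\Big(1+\frac{(D/5)\theta_2^m}q\Big).$$
Lemma C.2, with $G=D/10$, $V=D/5$ and $\rho=1-1/\ell$, gives $q(k)\le d^3\theta_2^M$.

**The resulting collapse.** Realize the system by Lemma C.1, and let $u$ be the output coordinate. Then $u^\top Q_0u\ge\theta_2d/n$, and
$$\ln\frac{u^\top Q_0u}{u^\top Q_ku}\ge\frac{M-1}\ell\ln\frac D{10}-O(\ln d).$$
By (4), $(M-1)/\ell\ge\ln k-O(\ell)$. By the definition of $D$, $\ln(D/10)\ge\ln(1+d/k+\eta d)-O(\ell)$. Both left sides are nonnegative, and both main terms are $O(\ell^2)$. The product is therefore at least $\Phi-O(\ell^3)$. ∎

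## D Proof of Main Theorem

**Proof of Theorem 4.1.** In Theorem 5.1 we have $K=O(\ln d)\cdot(1+d/k+\eta d)$ and $H_k\le\ln k+1$. Part 1 follows from that theorem and Lemma 3.1.

For Part 2, take $A_0$ and $u$ from Theorem 6.2. Complete $A_0$ to an $n\times d$ matrix by adding standard basis rows on the remaining coordinates. Put exactly two rows on one new coordinate $e$, and at least one row on each of the others. This is possible because $n\ge2d$ and $A_0$ has at most $d/2$ rows.

The matrix $A^\top A$ is diagonal, so rescaling the columns makes it $I$. This changes neither the weights nor the ratio in Theorem 6.2. That theorem and Lemma 3.1 give the bounds on $\Gamma_k$ and $R_k$.

Put $\chi=u^\top Q_ku$. Since $Q_0=(d/n)I$, we have $\ln(1/\chi)\ge\Phi-O(\ln^{3/2}d)$. The two rows on $e$ equal $e/\sqrt2$, and each has weight and score $1/2$ at step $k$. Replace one of them by
$$a'=e/\sqrt2+\sqrt{2\chi}\,u .$$
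The weighted Gram matrix $Q_-$ of all other rows is diagonal, with entry $1/4$ at $e$ and $\chi$ at $u$. So $\frac12a'^\top Q_-^{-1}a'=2$. By the Sherman–Morrison formula, the new score is $2/3$. Hence $L_k\ge1/(6\sqrt{2\chi})$, which completes the proof. ∎

**Proof of Corollary 4.2.** For $1\le k\le d^C$ we have
$$\ln k\cdot\ln(1+d/k)\le\tfrac14\ln^2d+O(\ln d),$$
with equality up to $O(\ln d)$ at $k=\lfloor\sqrt d\rfloor$. Theorem 4.1 handles this range, and $\Gamma_0=1$.

For later steps, let $\mu_j$ be the eigenvalues of $Q_*^{-1}Q_k$. Their sum is at most $d$, so $\sum_j(\mu_j-1-\ln\mu_j)\le\Delta_k$. Each summand is nonnegative, which gives $\mu_j\ge e^{-1-\Delta_k}$. Also $Q_0\preceq dQ_*$, because $\operatorname{tr}(Q_*^{-1}Q_0)\le d$. By Lemma B.1,
$$\Gamma_k\le d\,e^{1+\Delta_k}\le ed\,(n/d)^{d/k}.$$
This is $O(d)$ for $k>d^C$, and Lemma 3.1 bounds $R_k$ and $L_k$ polynomially there. ∎
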